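\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How far from the data can an inexact diffusion model sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models often produce plausible samples even when the learned score is far from the true one. We determine the exact worst-case distance between such samples and the support of the data. Suppose that the score error at noise level $\sigma$ is at most $\kappa\,|\text{score}|+\delta/\sigma^2$, with $\kappa<1$, and that the sampler injects noise of strength $\eta$, where $\eta=0$ is the probability flow and $\eta=1$ is DDPM. For every $\eta>0$ and \emph{every} compactly supported data distribution, in any dimension, the continuous-time sampler almost surely ends within distance $A(\eta,\kappa)\,\delta$ of the support. We find the best constant $A$ in closed form. For $\kappa=0$ it equals $(\eta+1/\eta)/2$ when $\eta\le1$ and $1$ when $\eta\ge1$. Thus DDPM injects exactly the least noise at which errors are never amplified, while the probability flow can amplify them without bound, from every initial point. The upper bound comes from a pathwise balance law, and the lower bound from a trapping mechanism on products of spheres. We also give a necessary and sufficient condition on the decay of the error for the generated law to have exactly the support of the data. With geometric time steps, we obtain the optimal exponential rate of approach to the support. None of the guarantees assumes a manifold, a density or a small error.
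\end{abstract}

\section{Introduction}

A diffusion model turns noise into data by following a learned vector field \cite{ho,song-sde,lipman}. The field is never learned exactly, and convergence theory bounds the discrepancy between the generated and target laws when the learning error is small \cite{chen,debortoli}. A model whose errors are too large for these bounds can nevertheless be useful. It may give the wrong frequencies to images or molecules and still produce only valid ones.

Chandramoorthy and de Clercq \cite{cdc} call this property \emph{robustness of the support} and ask for a characterization of it. They study infinitesimal errors, give a sufficient condition in terms of Lyapunov vectors, and leave necessity open. The strongest results for large errors concern two special geometries. Alieva, Iyer, Novikov and Ryzhik \cite{ainr} treat closed smooth manifolds with a density bounded above and below; for continuous-time DDPM they allow a relative score error below $1/2$. Liao \cite{liao} treats DDPM for finite data sets, with a denoiser error that vanishes at the end of sampling.

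Real supports have corners, boundaries and pieces of different dimensions, and real errors do not vanish. How far from an arbitrary support can an error of a given size push a sample? Does the answer deteriorate with the dimension or the geometry? How does it depend on the sampler? We answer these questions exactly. Our contributions are the following.

\textbf{The sharp amplification law.} A denoiser error of size $\delta$, on top of a relative score error $\kappa<1$, leaves almost every sample within $A(\eta,\kappa)\delta$ of the support (Theorem~\ref{thm:main}). The constant is explicit, does not depend on the data or the dimension, and cannot be improved for any $\eta$ or $\kappa$. It has a transition at $\eta^2=(1-\kappa)/(1+\kappa)$. Above this level no data distribution is worse than a single point. Below it the geometry of the data can amplify errors, by a factor that diverges as $\eta\to0$.

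\textbf{Necessary and sufficient conditions.} An identity expresses the final distance of each sample to the support through the errors met along its path (Proposition~\ref{prop:balance}). For a monotone error profile $\delta(\sigma)$, stochastic samplers always approach the support if and only if $\delta(\sigma)\to0$. They always converge to a law with exactly the right support if and only if $\int_0\delta(\sigma)\,d\sigma/\sigma<\infty$ (Theorem~\ref{thm:support}). We also find the critical exponential moment for errors measured under the training distribution (Theorem~\ref{thm:training}).

\textbf{Mechanism of amplification.} Errors are amplified when they hold a path in a region where the posterior over clean data stays spread out. We construct smooth errors that do this forever at the smallest possible cost. Without noise, an error of size $5/\sqrt D$ can send every trajectory to distance $1$ from a torus in the unit sphere of $\RR^D$. A one-sided bound on the divergence of the error rules this out (Theorem~\ref{thm:ode}).

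\textbf{Discrete samplers.} With geometric steps of any fixed ratio, samples approach an arbitrary support at the optimal exponential rate (Theorem~\ref{thm:geometric}). This improves the rates of \cite{ainr} even on smooth manifolds. A dimension-free bound also holds for general schedules (Theorem~\ref{thm:schedules}).

\section{Preliminaries: samplers, errors and a soft distance to the support}
\label{sec:prelim}

Let $\pd$ be any probability measure on $\RR^D$ whose support $M$ lies in the ball of radius $R$ about the origin. Write $d(x)=\operatorname{dist}(x,M)$. We use the signal-to-noise ratio $t=\sigma^{-2}$ as time, so sampling starts at some $t_0>0$ and ends as $t\to\infty$. Let $p_t=\pd*N(0,t^{-1}I)$. The posterior of the clean point given the noisy point $x$ is $\nu_{t,x}(dz)\propto e^{-t|x-z|^2/2}\pd(dz)$. Define the denoiser, the residual and the posterior variance by
\[
m_t(x)=\int z\,\nu_{t,x}(dz),\qquad w_t(x)=x-m_t(x),\qquad v_t(x)=\int|z-m_t(x)|^2\,\nu_{t,x}(dz).
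\]
The score is $\nabla\log p_t=-t\,w_t$.

\textbf{Samplers.} A \emph{model} is a locally bounded Borel field $\hat m_t(x)=m_t(x)+e_t(x)$. The sampler with noise strength $\eta\ge0$ is
\begin{equation}\label{eq:sde}
dX_t=\frac ct\big(\hat m_t(X_t)-X_t\big)\,dt+\frac\eta t\,dW_t,\qquad a:=\eta^2,\quad c:=\frac{1+a}2 .
\end{equation}
If $e=0$ and $X_{t_0}\sim p_{t_0}$, then $X_t\sim p_t$ for every $\eta$. The case $\eta=1$ is the reverse diffusion (DDPM), and $\eta=0$ is the probability flow (DDIM) \cite{song-sde,song-ddim}. Variance-preserving diffusions, and flow matching with an independent Gaussian source, reduce to \eqref{eq:sde} by a deterministic rescaling of space and time. Throughout, $X$ is any solution on $[t_0,\infty)$, and its initial law is arbitrary unless stated otherwise. Inside integrals and differentials, fields are evaluated along the path.

\begin{definition}
Let $\kappa\in[0,1)$ and let $\delta_t\ge0$ be bounded and measurable. A model has \emph{error $(\kappa,\delta_t)$} if
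\begin{equation}\label{eq:E}
|e_t(x)|\le\kappa\,|w_t(x)|+\delta_t\qquad\text{for all }t\ge t_0,\ x\in\RR^D. \tag{E}
\end{equation}
We put $\delta:=\limsup_{t\to\infty}\delta_t$ and $q:=(1+a)(1-\kappa)$.
\end{definition}

In terms of the score, \eqref{eq:E} allows an error $\kappa|\nabla\log p_t|+\delta_t/\sigma^2$. The case $\delta_t\equiv0$ is the error model of \cite{ainr}. The case $\kappa=\delta=0$ is the $o(\sigma^{-2})$ regime of \cite{li,liao}. A bounded perturbation of the score has $\kappa=0$ and $\delta_t=O(1/t)$.

\begin{lemma}\label{lem:bounded}
Under \eqref{eq:E}, almost every path is bounded. If $\eta=0$, the bound is uniform over bounded sets of initial points.
\end{lemma}
\begin{proof}
We have $|\hat m_t(x)|\le\kappa|x|+K$ with $K=2R+\sup_t\delta_t$. The martingale $N_t=\eta\int_{t_0}^ts^{-1}dW_s$ is bounded in $L^2$, so $N_*=\sup_t|N_t|$ is almost surely finite. The path $Z=X-N$ is absolutely continuous, and
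$\ip{Z}{\dot Z}\le\frac ct|Z|\,(K+2N_*-(1-\kappa)|Z|)$.
Hence $|Z_t|\le\max\{|Z_{t_0}|,(K+2N_*)/(1-\kappa)\}$.
\end{proof}

\textbf{The soft distance.} As in \cite{permenter}, we smooth $d$ by setting
\[
\rho_t(x)^2=-\frac2t\log\int e^{-t|x-z|^2/2}\,\pd(dz),\qquad k_t(x)=\frac2t\,\KL(\nu_{t,x}\,\|\,\pd).
\]

\begin{lemma}\label{lem:soft}
(a) We have $\rho_t(x)^2=\min_\nu\{\int|x-z|^2\nu(dz)+\frac2t\KL(\nu\,\|\,\pd)\}$, and
\begin{equation}\label{eq:split}
\rho_t^2=|w_t|^2+v_t+k_t .
\end{equation}
(b) The function $\rho_t$ is $1$-Lipschitz, and $d(x)\le\rho_t(x)\le|x|+R$. As $t\to\infty$, $\rho_t\downarrow d$ and $k_t\to0$, uniformly on bounded sets.

\noindent(c) We have $\partial_t\rho_t^2=-k_t/t$, $\nabla\rho_t^2=2w_t$ and $\nabla m_t(x)=t\operatorname{Cov}(\nu_{t,x})$. In particular $\dv m_t=t\,v_t$.
\end{lemma}
\begin{proof}
The expression minimized in (a) equals $\rho_t(x)^2+\frac2t\KL(\nu\,\|\,\nu_{t,x})$. Taking $\nu=\nu_{t,x}$ gives (a).

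By (a), $\rho_t$ is an infimum of $1$-Lipschitz functions, is nonincreasing in $t$, and is at least $d$. The choice $\nu=\pd$ gives $\rho_t(x)\le|x|+R$. Taking for $\nu$ the normalized restriction of $\pd$ to a small ball about a nearest point of $M$ shows that $\rho_t(x)\to d(x)$. Equicontinuity makes the convergence locally uniform. Since $|w_t|^2+v_t=\int|x-z|^2d\nu_{t,x}\ge d^2$, we have $0\le k_t\le\rho_t^2-d^2$. This proves (b).

Differentiation under the integral gives $\partial_t(t\rho_t^2)=|w_t|^2+v_t$ and the two spatial derivatives. With \eqref{eq:split}, this is (c).
\end{proof}

\section{How far samples stray under learning errors}
\label{sec:main}

Define the \emph{amplification factor}
\begin{equation}\label{eq:A}
A(\eta,\kappa)=
\begin{cases}
\dfrac1{1-\kappa}, & \eta^2\ge\dfrac{1-\kappa}{1+\kappa},\\[3mm]
\dfrac{1+\eta^2}{2\eta\sqrt{1-\kappa(1+\eta^2)}}, & 0<\eta^2<\dfrac{1-\kappa}{1+\kappa},\\[4mm]
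\infty, & \eta=0 .
\end{cases}
\end{equation}
For $\eta>0$, an equivalent formula is $A^2=c^2/(b(q-b))$ with $b=\min\{a,q/2\}$.

\begin{theorem}[Sharp amplification law]\label{thm:main}
Let $\kappa\in[0,1)$.
\begin{enumerate}
\item[(i)] Let $\eta>0$. For every dimension, every compactly supported $\pd$, every initial law and every model satisfying \eqref{eq:E},
\[
\limsup_{t\to\infty}d(X_t)\le A(\eta,\kappa)\,\delta\qquad\text{almost surely.}
\]
\item[(ii)] Let $\eta\ge0$, $\delta>0$ and $A'<A(\eta,\kappa)$. There are a data distribution and a $C^\infty$ model satisfying \eqref{eq:E} with $\delta_t\equiv\delta$ such that, from every initial point,
\[
\liminf_{t\to\infty}d(X_t)\ge A'\delta\qquad\text{almost surely.}
\]
The distribution is either a point mass or the uniform measure on a product of spheres.
\end{enumerate}
\end{theorem}

For DDPM, part (i) with $\kappa=0$ says that \emph{a sample ends no farther from the data than the denoiser is from the truth}. No algorithm with access only to $\hat m$ can guarantee more, because $\hat m\equiv0$ has error $(0,\delta)$ for the point masses at both $\delta u$ and $-\delta u$, where $|u|=1$. The range $\kappa<1$ is also optimal. The model $\hat m_t(x)=x$ has relative error $1$, and its output is the initial point plus a Gaussian.

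Part (ii) is proved in Section~\ref{sec:mechanism}. Part (i) follows from an identity that needs no assumption on the size of the error. By It\^o's formula and Lemma~\ref{lem:soft}(c),
\begin{equation}\label{eq:ito}
d\big(\rho_t(X_t)^2\big)=\frac1t\Big[-k-a\,v-2c|w|^2+2c\ip we+\frac{aD}t\Big]dt+\frac{2\eta}t\ip w{dW_t}.
\end{equation}
Each part of the soft distance \eqref{eq:split} is dissipated by a different effect: $|w|^2$ by the drift, $k$ by the lowering of the noise level, and $v$ by the injected noise alone.

\begin{proposition}[Balance law]\label{prop:balance}
Let $\eta\ge0$ and $b>0$. For any model, almost surely on the event that $X$ is bounded,
\begin{equation}\label{eq:balance}
d(X_t)^2=t^{-b}\int_{t_0}^ts^{b-1}\Big[(b-a)\,v-(2c-b)|w|^2+2c\ip we\Big]ds+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Compute $d(t^b\rho_t^2)$ from \eqref{eq:ito}, substitute \eqref{eq:split}, integrate, and divide by $t^b$. This writes $\rho_t(X_t)^2$ as the integral term in \eqref{eq:balance} plus
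\[
(t_0/t)^b\rho_{t_0}(X_{t_0})^2+t^{-b}\int_{t_0}^ts^{b-1}\Big[(b-1)k+\frac{aD}s\Big]ds+t^{-b}\int_{t_0}^ts^b\,dN_s ,
\]
where $N_t=2\eta\int_{t_0}^ts^{-1}\ip w{dW_s}$. On a bounded path the first two terms tend to zero, and so does $\rho_t(X_t)^2-d(X_t)^2$, by Lemma~\ref{lem:soft}(b). On a bounded path $w$ is bounded too, so $N$ has finite total quadratic variation and converges almost surely. The last term equals $N_t-bt^{-b}\int_{t_0}^ts^{b-1}N_s\,ds$, which therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The path is bounded by Lemma~\ref{lem:bounded}. Take $b=\min\{a,q/2\}$. By \eqref{eq:E} and $2c(1-\kappa)=q$, the bracket in \eqref{eq:balance} is at most
\begin{equation}\label{eq:bracket}
(b-a)v-(q-b)|w|^2+2c\,\delta_s|w|\le(b-a)v+\frac{c^2\delta_s^2}{q-b}.
\end{equation}
Since $b\le a$, we get $\limsup d(X_t)^2\le c^2\delta^2/(b(q-b))=A^2\delta^2$.
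\end{proof}

\textbf{Where the error goes.} The choice $b=a$ removes the variance from \eqref{eq:balance}. For DDPM, since $\hat m-X=e-w$, the result is a Pythagorean identity:
\begin{equation}\label{eq:pyth}
\frac1t\int_{t_0}^t|e_s(X_s)|^2\,ds\;=\;d(X_t)^2+\frac1t\int_{t_0}^t|\hat m_s(X_s)-X_s|^2\,ds+o(1).
\end{equation}
Here $\hat m-X$ is the drift velocity of the sample per unit of $\log t$. The mean squared error thus splits exactly into distance from the support and motion of the sample. A bounded path approaches the support if and only if, asymptotically, all of the error is spent on motion. A DDPM sample that ends at distance $r$ from the data must have met a root mean square error of at least $r$.

\textbf{Finite noise levels.} The next bound holds at all times and involves only the outward component of the error. Let $\varepsilon_t$ be the least nonnegative number such that $\ip we\le\kappa|w|^2+\varepsilon_t|w|$ at $(t,X_t)$. Under \eqref{eq:E} we have $\varepsilon_t\le\delta_t$. Errors orthogonal to the score do not contribute to $\varepsilon_t$, however large they are.

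\begin{proposition}\label{prop:finite}
Let $\eta>0$, $\beta\in(0,1)$ and $0<r\le\min\{1,a\}$ with $r<q$. For any model, with conditional probability at least $1-\beta$ given the past at time $t_0$, we have for all $t\ge t_0$
\[
\rho_t(X_t)^2\le\Big(\frac{t_0}t\Big)^r\Big[\rho_{t_0}(X_{t_0})^2+\frac a{t_0}\Big(D\log\frac t{t_0}+\frac{4\log(1/\beta)}{q-r}\Big)\Big]+\frac{2c^2}{q-r}\,t^{-r}\!\int_{t_0}^ts^{r-1}\varepsilon_s^2\,ds .
\]
\end{proposition}

The proof is in Appendix~\ref{app:finite}. For purely relative errors it gives $d(X_t)=O(\sigma^r\sqrt{\log(1/\sigma)})$ almost surely, for all $\eta>0$ and $\kappa<1$. One can take $r=1$ when $\eta\ge1$ and $\kappa<a/(1+a)$. These are the range and the rate obtained for manifolds in \cite[Theorem 1.1]{ainr}.

\begin{remark}[Only errors near the data matter]\label{rem:local}
Fix the initial point, and let $B_t$ be the right-hand side above with $\delta_s$ in place of $\varepsilon_s$. Suppose that \eqref{eq:E} is known only on the tube $\{d(x)^2\le2B_t\}$. On the event of the proposition, $d(X_t)^2\le B_t$ up to the first exit from the tube. By continuity no exit occurs.
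\end{remark}

\textbf{Recovering the whole support.} Approaching $M$ does not mean that the sample settles, or that every part of $M$ can be generated. For these properties there is a second threshold.

\begin{theorem}[Exact recovery of the support]\label{thm:support}
Fix $\eta>0$, $\kappa\in[0,1)$ and a nonincreasing profile $\delta_t$. Below, ``always'' means for every dimension, data distribution, initial law and model satisfying \eqref{eq:E}.
\begin{enumerate}
\item[(i)] We always have $d(X_t)\to0$ almost surely if and only if $\delta_t\to0$.
\item[(ii)] The path always converges almost surely, to a limit whose law has support exactly $M$, if and only if $\int_{t_0}^\infty\delta_t\,dt/t<\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. For example, a relative score error of $99\%$ together with an absolute score error of order $\sigma^{-2}/\log^2(1/\sigma)$ leaves the support of any compactly supported distribution unchanged. By comparison, a change of measure on path space, as in \cite{pidstrigach}, needs $\int\delta_t^2\,dt<\infty$ in the worst case.

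\textbf{Errors measured under the training distribution.} Training controls $e_t$ on average under $p_t$. No moment of finite order can guarantee robustness. To see this, let $\pd$ be the point mass at $0\in\RR$, and let $\hat m_t(x)=(1+e^{-t(x-1/2)})^{-1}$ be the exact denoiser of the uniform law on $\{0,1\}$. Splitting at $x=1/4$ gives $\EE_{p_t}|e_t|^j\le2e^{-t/32}$ for all $j\ge1$. Yet a stochastic sampler converges to $1$ with positive probability, by Theorem~\ref{thm:support} applied to the two-point law. What does suffice is that the noise prediction error $\sqrt t\,e_t$ has lighter tails than the noise itself.

\begin{theorem}\label{thm:training}
Let $\eta=1$. Suppose that $\hat m$ has linear growth in $x$, locally uniformly in $t$, and that the initial law has finite relative entropy with respect to $p_{t_0}$. In place of \eqref{eq:E}, assume that for some $\lambda>1$ and some bounded $\delta_t$ with $\limsup\delta_t=\delta$,
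\[
\EE_{p_t}\exp\big(\lambda t|e_t|^2/2\big)\le\exp\big(\lambda t\delta_t^2/2\big)\qquad(t\ge t_0).
\]
Then $\limsup_{t\to\infty}\EE\,d(X_t)^2\le\frac\lambda{\lambda-1}\,\delta^2$. For every $\lambda\in(0,1)$ there is an example with $\delta=0$ in which $X_t$ converges almost surely to a point outside $M$.
\end{theorem}

The proof is in Appendix~\ref{app:training}.

\section{A dynamical mechanism for amplification}
\label{sec:mechanism}

At a point with a unique nearest neighbor in $M$, we have $v\approx0$ and $|w|\approx d$ for large $t$. There the restoring drift beats the error once $d>\delta/(1-\kappa)$. Near the medial axis, where several points of $M$ compete, their pulls cancel and $|w|$ can be much smaller than $d$. A small error can then hold a sample far from $M$, provided that it also keeps the noise from knocking the sample off the axis.

Take the center of a sphere. If the noise is weak, holding a sample there is cheap on average. But a rare fluctuation eventually calls for a correction as large as the radius, and a small error cannot supply it. We therefore take a product of many spheres that share one error budget. The budget covers the average cost of all factors and the full cost of one more. The factors are served in a fixed order of priority, which lets the system recover from every fluctuation.

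\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $a\ge q/2$, then $A=1/(1-\kappa)$. Take the point mass at $0$ and $\hat m_t(x)=\kappa x+\delta u$ with $|u|=1$. The process $X_t-\delta u/(1-\kappa)$ solves \eqref{eq:sde} for the model $\kappa x$, so it tends to $0$ by part (i).

Now let $0\le a<q/2$. Put $\ell=q-a$ and $S_*=a/\ell$. Then $a<\ell\le1$, $0\le S_*<1$ and $0<q/2<1$. The construction below works for every $t_0$, and \eqref{eq:sde} keeps its form under the scaling $X_t\mapsto hX_{h^2t}$. It is therefore enough to give an example for one value of $\delta$.

\emph{Step 1: the data.} Let $\pd$ be uniform on $M=(\mathbb S^{n-1})^L\subset\RR^{nL}$, with $n\ge2$, and write $x=(x^1,\dots,x^L)$. Let $\varphi(y)=\log\EE\,e^{\ip yZ}$ for $Z$ uniform on $\mathbb S^{n-1}$. The $j$th block of $m_t(x)$ is $\nabla\varphi(tx^j)$. By symmetry, $\nabla\varphi(y)=f(|y|)\,y/|y|$, where $f$ increases from $0$ to $1$. Put $S=|\nabla\varphi|^2$. Since $|Z|=1$,
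\begin{equation}\label{eq:laplace}
\Delta\varphi=1-S .
\end{equation}
The derivative $f'(r)$ is the variance of the density proportional to $e^{ru}(1-u^2)^{(n-3)/2}$ on $(-1,1)$. For $n\ge4$ this density has the form $e^{-V}$ with $V''\ge n-3$. By the Brascamp--Lieb inequality \cite{bl}, a density $e^{-V}$ on an interval with $V''\ge K>0$ has variance at most $1/K$. Hence $\|f'\|_\infty\le1/(n-3)$ for $n\ge4$.

\emph{Step 2: the error.} Fix $\epsilon>0$ and a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $(-\infty,S_*+\epsilon]$ and $0$ on $[S_*+2\epsilon,\infty)$. With $S_j=S(tx^j)$, define
\[
\theta_j=\prod_{i<j}\chi(S_i),\qquad e_t(x)^j=\kappa\,w_t(x)^j-\frac\ell c\,\theta_j\,\nabla\varphi(tx^j).
\]
This field is smooth. If $J$ is the last index with $\theta_J>0$, then $S_i<S_*+2\epsilon$ for $i<J$, and $S_J\le1$. So $\sum_j\theta_j^2S_j\le(S_*+2\epsilon)L+1$, and \eqref{eq:E} holds with
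\begin{equation}\label{eq:budget}
\delta_t\equiv\delta=\frac\ell c\sqrt{(S_*+2\epsilon)L+1}.
\end{equation}
In particular almost every path is bounded.

\emph{Step 3: one block.} The process $Y^j=tX^j$ satisfies
\[
dY^j=\Big[\Big(1-\frac q2\Big)X^j+\Big(\frac q2-\ell\theta_j\Big)\nabla\varphi(Y^j)\Big]dt+\eta\,dW^j .
\]
Let $G(y)=\int_0^{|y|}(f^2-S_*)f\,dr$. Then $\nabla G=(S-S_*)\nabla\varphi$ is smooth and bounded, and \eqref{eq:laplace} gives $\Delta G=(S-S_*)(1-S)+2f^2f'$. Since $q=a+\ell$, we have $(\frac q2-\ell)S+\frac a2(1-S)=-\frac\ell2(S-S_*)$. The drift of $G(Y^j)$ is therefore
\begin{align*}
&(S_j-S_*)\Big[-\frac\ell2(S_j-S_*)+\ell(1-\theta_j)S_j+\Big(1-\frac q2\Big)\sqrt{S_j}\,|X^j|\Big]+af^2f'\\
&\qquad\le-\frac\ell2(S_j-S_*)^2+(1-\theta_j)+\Big(1-\frac q2\Big)(1-S_*)|X^j|+a\|f'\|_\infty .
\end{align*}
The martingale part has a bounded integrand, so it is almost surely $o(t)$. Also $G(y)=(1-S_*)|y|+o(|y|)$ as $|y|\to\infty$, so $G(Y^j_t)/t=(1-S_*)|X^j_t|+o(1)$ on a bounded path. Define the finite random variables
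\[
r_j=(1-S_*)\limsup_{t\to\infty}|X^j_t|,\qquad\omega_j=a\|f'\|_\infty+\limsup_{t\to\infty}\frac1t\int_{t_0}^t(1-\theta_j)\,ds .
\]
Integrating the drift bound and dividing by $t$ gives
\[
(1-S_*)|X^j_t|+\frac\ell{2t}\int_{t_0}^t(S_j-S_*)^2ds\le\omega_j+\Big(1-\frac q2\Big)r_j+o(1).
\]
Both terms on the left are nonnegative. Keeping first one and then the other yields
\begin{equation}\label{eq:block}
r_j\le\frac{2\omega_j}q,\qquad\limsup_{t\to\infty}\frac1t\int_{t_0}^t(S_j-S_*)^2ds\le\frac{4\omega_j}{\ell q}.
\end{equation}

\emph{Step 4: induction over the blocks.} We have $\theta_1=1$ and
\[
1-\theta_{j+1}\le(1-\theta_j)+\epsilon^{-2}(S_j-S_*)^2 .
\]
By \eqref{eq:block}, $\omega_{j+1}\le K\omega_j$ with $K=1+4/(\ell q\epsilon^2)$, which does not depend on $n$. Hence, almost surely,
\begin{equation}\label{eq:trapped}
\max_{j\le L}\ \limsup_{t\to\infty}|X^j_t|\le\frac{2K^L\,a\,\|f'\|_\infty}{q(1-S_*)} .
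\end{equation}
Note that $d(x)^2=\sum_j(1-|x^j|)^2$.

If $a>0$, take $\epsilon<1$ and choose $n$ so large that the right side of \eqref{eq:trapped} is at most $\epsilon$. By \eqref{eq:budget},
\[
\liminf_{t\to\infty}\frac{d(X_t)}\delta\ge\frac{c\,(1-\epsilon)}{\ell\sqrt{S_*+2\epsilon+1/L}} .
\]
As $\epsilon\to0$ and $L\to\infty$, the right side tends to $c/\sqrt{a\ell}=A(\eta,\kappa)$.

If $a=0$, then \eqref{eq:trapped} gives $X_t\to0$ for any $n$, so $d(X_t)\to\sqrt L$. With $\epsilon=1/L$ we have $\delta\le2\sqrt3$, and the ratio is unbounded as $L\to\infty$.
\end{proof}

In the last case, take $n=2$ and $\kappa=0$, and rescale $M$ to lie in the unit sphere of $\RR^D$, where $D=2L$. We obtain a flat torus and a smooth denoiser error of size at most $5/\sqrt D$. Under this error \emph{every} trajectory of the probability flow converges to the origin, at distance $1$ from the data.

\textbf{When deterministic flows are robust.} The experiments in \cite{cdc} find robustness for the probability flow as well. This is compatible with our example. The exact flow expands volume at rate $(v-D/t)/2$, so lingering near the medial axis is highly unstable. An error can trap a set of positive measure there only if it cancels essentially all of this expansion.

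\begin{theorem}\label{thm:ode}
Let $\eta=0$. Suppose that $\hat m$ and $\nabla\hat m$ are continuous, that \eqref{eq:E} holds, and that for some $\vartheta>0$,
\[
\dv\hat m_t\ge\vartheta\,\dv m_t-o(t)\qquad\text{uniformly on bounded sets.}
\]
Then $\limsup_{t\to\infty}d(X_t)\le\delta/(1-\kappa)$ for Lebesgue-almost every initial point.
\end{theorem}
\begin{proof}
Let $F^t$ be the flow map and let $B$ be a ball. The maps $F^t$ are injective, and by Lemma~\ref{lem:bounded} they send $B$ into a fixed bounded set. Thus $\sup_t\int_B\det\nabla F^t<\infty$. It follows that $\sum_nn^{-2}\det\nabla F^n(x)<\infty$ for almost every $x\in B$, where $n$ runs over the integers above $t_0$. Put $V(t)=\int_{t_0}^tv_s(X_s)\,ds$. By Liouville's formula and $\dv m_t=tv_t$,
\[
\log\det\nabla F^t(x)=\int_{t_0}^t\frac{\dv\hat m_s-D}{2s}\,ds\ge\frac\vartheta2V(t)-o(t).
\]
Since $V$ is nondecreasing, $V(t)=o(t)$ for almost every $x$. Integration by parts then gives $t^{-b}\int_{t_0}^ts^{b-1}v\,ds\to0$ for every $b>0$. Now use \eqref{eq:balance} and \eqref{eq:bracket} with $b=q/2$. They give $\limsup d(X_t)\le2c\delta/q=\delta/(1-\kappa)$.
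\end{proof}

The divergence hypothesis holds whenever the score error has Lipschitz constant $o(\sigma^{-4})$. In particular, a bounded smooth perturbation of the score with bounded derivative, of any amplitude, leaves almost every trajectory approaching $M$.

\begin{remark}
The hypothesis cannot be dropped even when $\delta_t$ decays exponentially. Let $\pd$ be uniform on $\{-1,1\}$, so that $m_t(x)=\tanh(tx)$, and let $t_0=1$. Take $e_t(x)=-3\psi(e^{(t-1)/4}tx)\tanh(tx)$, where $\psi:\RR\to[0,1]$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $|e_t|\le6e^{-(t-1)/4}$. While $Y=tX$ satisfies $|Y|\le e^{-(t-1)/4}$, it obeys $\dot Y=-\tanh Y+Y/(2t)$, so $|Y|$ decays at a rate greater than $1/4$. Hence every trajectory starting in $[-1,1]$ converges to $0\notin M$. By Theorem~\ref{thm:support}, with any $\eta>0$ the same model ends in $M$ almost surely.
\end{remark}

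\section{Robustness of discrete samplers}
\label{sec:discrete}

Fix times $t_n=\sigma_n^{-2}\uparrow\infty$ and consider
\begin{equation}\label{eq:scheme}
X_{n+1}=X_n+\gamma_n\big(\hat m_{t_n}(X_n)-X_n\big)+s_n\xi_n .
\end{equation}
Here $\gamma_n,s_n>0$, the $\xi_n$ are standard Gaussians independent of each other and of $X_0$, and $\EE|X_0|^2<\infty$. We assume \eqref{eq:E} throughout this section. A subscript $n$ denotes evaluation at $(t_n,X_n)$. Put $u_n=(\EE\rho_n^2)^{1/2}$, which is finite, and $\tau_n=\sigma_n\sqrt D$.

The main difficulty in \cite{ainr} is to show that the iterates avoid a neighborhood of the medial axis. It is enough to bound the posterior variance instead, and Gaussian integration by parts does this for every support.

\begin{lemma}\label{lem:step}
We have
\begin{align}
\rho_{n+1}^2&\le|(1-\gamma_n)w_n+\gamma_ne_n+s_n\xi_n|^2+v_n+\frac{t_n}{t_{n+1}}k_n &&(n\ge0),\label{eq:step}\\
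\EE v_n&\le\tau_n^2+\frac{\sigma_n}{s_{n-1}}\,\tau_nu_n &&(n\ge1).\label{eq:stein}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:step}, use $\nu_{t_n,X_n}$ as a competitor in Lemma~\ref{lem:soft}(a) at $(t_{n+1},X_{n+1})$. The vector inside the norm is $X_{n+1}-m_n$.

For \eqref{eq:stein}, write $X_n=Z+s_{n-1}\xi_{n-1}$ with $Z$ independent of $\xi_{n-1}$. Gaussian integration by parts gives $\EE\ip{\xi_{n-1}}{w_n}=s_{n-1}(D-t_n\EE v_n)$. The left side is at least $-\sqrt D\,u_n$, by Cauchy--Schwarz and $|w_n|\le\rho_n$.
\end{proof}

\begin{theorem}[Geometric steps]\label{thm:geometric}
Let $\sigma_n^2=\alpha^n\sigma_0^2$ with $\alpha\in(0,1)$, and let $\gamma_n=\gamma$ and $s_n=\zeta\sigma_n$. Suppose that $\Gamma:=|1-\gamma|+\kappa\gamma<1$, and put $\Lambda=\max\{\Gamma,\sqrt\alpha\}$. For every compactly supported $\pd$ and every $n\ge1$,
\[
\big(\EE\,d(X_n)^2\big)^{1/2}\le\Lambda^{n-1}\Big((\EE|X_0|^2)^{1/2}+R+n\,(\zeta+\zeta^{-1})\,\sigma_0\sqrt D\Big)+\frac{\gamma\sup_t\delta_t}{1-\Lambda}.
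\]
Moreover, $\limsup_nd(X_n)\le\gamma\delta/(1-\Gamma)$ almost surely. For $\gamma\le1$ this last bound is $\delta/(1-\kappa)$.
\end{theorem}
\begin{proof}
Let $C=\zeta+\zeta^{-1}$. By \eqref{eq:E}, $|(1-\gamma)w_n+\gamma e_n|\le\Gamma|w_n|+\gamma\delta_{t_n}$. By \eqref{eq:split},
\[
(\Gamma|w_n|+\gamma\delta_{t_n})^2+\alpha k_n\le(\Lambda\rho_n+\gamma\delta_{t_n})^2 .
\]
Take expectations in \eqref{eq:step}, and use \eqref{eq:stein} with $\sigma_n/s_{n-1}=\sqrt\alpha/\zeta\le\Lambda/\zeta$. For $n\ge1$ this gives
\[
u_{n+1}^2\le(\Lambda u_n+\gamma\delta_{t_n})^2+\zeta^{-1}\Lambda u_n\tau_n+(1+\zeta^2)\tau_n^2\le(\Lambda u_n+\gamma\delta_{t_n}+C\tau_n)^2 .
\]
For $n=0$, \eqref{eq:step} and \eqref{eq:split} give $u_1\le u_0+\gamma\delta_{t_0}+C\tau_0$ directly. Iterating, with $\tau_n\le\Lambda^n\tau_0$ and Lemma~\ref{lem:soft}(b), proves the first claim.

In particular $u_n$ is bounded. By \eqref{eq:stein}, $\sum_n\EE v_n<\infty$, so $v_n\to0$ almost surely. Likewise $s_n\xi_n\to0$. Then $|X_{n+1}|\le\Gamma|X_n|+O(1)$, so the path is bounded and $k_n\to0$. Now \eqref{eq:step} gives $\rho_{n+1}\le\Gamma\rho_n+\gamma\delta_{t_n}+o(1)$, which proves the second claim.
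\end{proof}

\textbf{Optimality of the rate.} Take the point mass at $0$ and $e_t(x)=\pm\kappa x$, with the sign of $1-\gamma$. Then $X_{n+1}=\pm\Gamma X_n+s_n\xi_n$, so $\EE|X_n|^2$ is at least a positive constant times $\Lambda^{2n}$. The rate $\Lambda$ therefore cannot be improved.

The Euler--Maruyama scheme for DDPM has $\gamma=\zeta^2=1-\alpha$. For purely relative errors our rate is then $\max\{\alpha^{1/2},\alpha+\kappa(1-\alpha)\}$. By Markov's inequality and Borel--Cantelli it also holds almost surely, up to a factor $n^2$. For $C^\infty$ manifolds, \cite[Theorem 1.4]{ainr} has exponents below $1/6$ in mean, and below $1/4$ almost surely, in place of our $1/2$. Our constants depend on the data only through $R$ and $D$, and the number of steps needed depends on these only logarithmically.

\textbf{General schedules.} Theorem~\ref{thm:geometric} shows no geometric amplification, however weak the noise. The reason is that a step of fixed ratio eventually throws the sample well clear of the layer where $v$ is large, and the error cannot react within the step. So the limits $\alpha\to1$ and $t\to\infty$ do not commute, and \eqref{eq:stein} degenerates for fine steps. The following bound covers coarse and fine steps alike. It concerns the DDIM family \cite{song-ddim}, which is \eqref{eq:scheme} with
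\[
h_n=1-\sigma_{n+1}^2/\sigma_n^2,\qquad s_n=\eta\,\sigma_{n+1}\sqrt{h_n},\qquad1-\gamma_n=\sqrt{(1-h_n)(1-\eta^2h_n)} .
\]

\begin{theorem}\label{thm:schedules}
Let $0<\eta\le1$, and suppose that $0<h_n\le1/2$ and $h_{n+1}\le4h_n$ for all $n$. For every compactly supported $\pd$,
\[
\limsup_{n\to\infty}\big(\EE\,d(X_n)^2\big)^{1/2}\le\frac{29\,\delta}{\eta^2(1-\kappa)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:schedules}.

\section{Related Work}

Pidstrigach \cite{pidstrigach} proved recovery of the support when the error is small enough for Girsanov's theorem to apply up to the terminal time. Li, Shen, Hsieh and He \cite{li} identified $\sigma^{-2}$ as the scale of score error that matters for concentration on a smooth manifold. Their result concerns a density with the given approximate score, rather than the output of the reverse dynamics. The condition of \cite{cdc} concerns the linearized dynamics, which cannot by itself determine the distance at this scale. Indeed, if $M$ lies in a hyperplane, a constant normal denoiser error changes no Jacobian and no Lyapunov vector, yet it displaces every sample.

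The closest works are \cite{ainr} and \cite{liao}, and the use of the noisy density as a global Lyapunov function is theirs. The first uses a negative power of $p_t$ together with the Li--Yau inequality. The second applies It\^o's formula to the log-partition function of stochastic localization \cite{eldan} for a finite data set. It also shows that every data point keeps positive mass and that a persistent error can displace the limit. Our argument for full support in Theorem~\ref{thm:support} follows the same outline. The new ingredients here are the use of the three dissipation rates in \eqref{eq:ito}, which gives the sharp constant for all data and all $\eta>0$, the matching construction in Section~\ref{sec:mechanism}, and the variance estimates in discrete time.

Permenter and Yuan \cite{permenter} interpret denoising as approximate projection, and analyze DDIM assuming a relative error with respect to the projection itself. For deterministic flows, Wan et al.\ \cite{wan} prove terminal convergence under geometric assumptions. Liu and Zuazua \cite{liu} show that almost every trajectory of the exact flow approaches a compact support, which is the case $e=0$ of Theorem~\ref{thm:ode}. Robustness under guidance with exact scores is studied in \cite{cao}. Aithal et al.\ \cite{aithal} attribute hallucinations to interpolation between modes. Ashiq et al.\ \cite{ashiq} show that noise helps DDPM leave regions between modes where DDIM slows down. Theorem~\ref{thm:main} gives the exact worst-case value of this benefit.

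The factor $(1+\eta^2)^2/(4\eta^2)$ is familiar from path-space relative entropy bounds, where it is minimized at $\eta=1$ \cite{follmer}. For the distance to the support with $\kappa=0$, its square root is the true constant when $\eta\le1$ and an overestimate when $\eta>1$. Exponential moment conditions on the score error were used by Yang and Wibisono \cite{yang} to prove convergence in relative entropy. Theorem~\ref{thm:training} applies their change-of-measure step in a regime where the relative entropy may diverge.

\section{Conclusion and limitations}

For stochastic diffusion samplers, robustness of the support requires nothing of the data beyond compactness. The worst-case distance to the support is the denoiser error times an explicit constant, and DDPM attains the best possible constant. Geometry can amplify errors only when the noise is weak, and it does so through the posterior variance. For the probability flow, expansion of volume takes the place of noise, unless the error cancels it.

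\textbf{Limitations.} Our results concern the support and do not control the weights that the model puts on it. Condition \eqref{eq:E} is pointwise, and it asks the model to follow the sharp transitions of the true denoiser near the medial axis. Remark~\ref{rem:local} and Theorem~\ref{thm:training} relax it, but a mean squared training loss cannot replace it. The extremal examples for weak noise need large dimension, and we do not know the best constant in a fixed dimension. We also do not know the best dependence on $\eta$ in Theorem~\ref{thm:schedules}. Flows with non-Gaussian sources or optimal transport couplings are not covered.

\appendix

\section{Finite-time bound and exact recovery of the support}
\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
By the definition of $\varepsilon_t$, by \eqref{eq:split}, and since $r\le\min\{1,a\}$, the bracket in \eqref{eq:ito} is at most
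\[
-r\rho^2-(q-r)|w|^2+2c\,\varepsilon_t|w|+\frac{aD}t\le-r\rho^2-\frac{q-r}2|w|^2+\frac{2c^2\varepsilon_t^2}{q-r}+\frac{aD}t .
\]
With $N_t=2\eta\int_{t_0}^ts^{r-1}\ip w{dW_s}$, it follows that
\[
t^r\rho_t^2\le t_0^r\rho_{t_0}^2+aD\,t_0^{r-1}\log\frac t{t_0}+\frac{2c^2}{q-r}\int_{t_0}^ts^{r-1}\varepsilon_s^2\,ds+\Big[N_t-\frac{q-r}2\int_{t_0}^ts^{r-1}|w|^2ds\Big].
\]
Since $r\le1$, we have $\langle N\rangle_t\le4a\,t_0^{r-1}\int_{t_0}^ts^{r-1}|w|^2ds$. Put $\mu=(q-r)t_0^{1-r}/(4a)$. The last bracket is then at most $N_t-\frac\mu2\langle N\rangle_t$. The process $\exp(\mu N_t-\frac{\mu^2}2\langle N\rangle_t)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, with conditional probability at least $1-\beta$ it never exceeds $1/\beta$. On this event the bracket never exceeds $\mu^{-1}\log(1/\beta)$. Dividing by $t^r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
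In (i), sufficiency is Theorem~\ref{thm:main}(i). If $\delta_t\downarrow\delta>0$, take the point mass at $0$ and $\hat m\equiv\delta u$ with $|u|=1$. Then $X_t\to\delta u\notin M$.

\emph{Convergence in (ii).} Assume that the integral is finite. Then $\Sigma_T:=\sum_{j\ge0}\delta_{2^jT}$ is finite and tends to $0$ as $T\to\infty$. Fix $r=\frac12\min\{1,a,q\}$ and apply Proposition~\ref{prop:finite} from a time $T\ge t_0$. Split its integral into dyadic intervals and take square roots. With conditional probability at least $1-\beta$, for all $t\ge T$,
\[
\rho_t(X_t)\le C\Big(\frac Tt\Big)^{r/2}\Big[\rho_T(X_T)+\sqrt{\frac{1+\log(t/T)}T}\Big]+C\sum_{j\ge0:\,2^jT\le t}\Big(\frac{2^jT}t\Big)^{r/2}\delta_{2^jT}.
\]
Here and below, constants depend only on $\eta,\kappa,D,\beta$. By \eqref{eq:E}, $|\hat m_t-X_t|\le2\rho_t+\delta_t$. Integrating against $dt/t$ gives, on the same event,
\begin{equation}\label{eq:length}
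\int_T^\infty\frac ct|\hat m_t(X_t)-X_t|\,dt\le C'\big(\rho_T(X_T)+T^{-1/2}+\Sigma_T\big).
\end{equation}
Since $\beta$ is arbitrary, the drift in \eqref{eq:sde} is almost surely integrable. The noise term converges too. Hence $X_t$ has a limit $X_\infty$, which lies in $M$ by (i).

\emph{Full support.} By Doob's inequality, $\sup_{t\ge T}|\eta\int_T^ts^{-1}dW_s|\le2\eta\sqrt{D/T}$ with conditional probability at least $3/4$. Combine this with \eqref{eq:length} for $\beta=1/4$. With conditional probability at least $1/2$ given the past at time $T$,
\[
|X_\infty-X_T|\le C''\big(\rho_T(X_T)+T^{-1/2}+\Sigma_T\big).
\]
Fix $z\in M$ and $\epsilon>0$. Choose $T>t_0$ with $\rho_T(z)+T^{-1/2}+\Sigma_T\le\epsilon$. The drift has linear growth, so by Girsanov's theorem \cite[Section 5.3]{ks} the law of $X_T$ given $X_{t_0}$ is equivalent to a nondegenerate Gaussian. Thus $|X_T-z|\le\epsilon$ with positive probability. Since $\rho_T$ is $1$-Lipschitz, $|X_\infty-z|\le(1+2C'')\epsilon$ with positive probability. So $z$ is in the support of the law of $X_\infty$.

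\emph{Necessity in (ii).} Suppose that the integral diverges. Let $\pd$ be uniform on the unit circle in $\mathbb C=\RR^2$, and let $e_t(x)=i\delta_tx/(1+|x|^2)$. This satisfies \eqref{eq:E}. Put
\[
\phi_t=\int_{t_0}^t\frac{c\,\delta_s}{s(1+|X_s|^2)}\,ds,\qquad\tilde X_t=\exp(-i\phi_t)X_t .
\]
Since $m_t$ commutes with rotations, $\tilde X$ solves \eqref{eq:sde} with the exact denoiser and the Brownian motion $\int\exp(-i\phi_s)\,dW_s$. By the part already proved, $\tilde X_t$ converges to a point of the circle. Hence $|X_t|\to1$ and the continuous function $\phi_t$ tends to infinity. So $X_t$ almost surely fails to converge.
\end{proof}

\section{Errors under the training distribution}
\label{app:training}

\begin{proof}[Proof of Theorem~\ref{thm:training}]
We use the Donsker--Varadhan inequality $\EE_Qg\le\KL(Q\,\|\,P)+\log\EE_P\exp(g)$. It shows first that $X_{t_0}$ has a finite second moment. By linear growth, $\EE|X_t|^2$ is then locally bounded in $t$. Let $K_0$ be the initial relative entropy, and put
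\[
K(t)=K_0+\frac12\int_{t_0}^t\EE|e_s(X_s)|^2\,ds .
\]
By Girsanov's theorem, $K(t)$ is the relative entropy of the law of the path up to time $t$ with respect to that of the exact sampler started from $p_{t_0}$. Hence $\KL(\operatorname{law}(X_t)\,\|\,p_t)\le K(t)$.

Taking $g=\lambda t|e_t|^2/2$ gives $K'(t)\le K(t)/(\lambda t)+\delta_t^2/2$ for almost every $t$. Multiply by $t^{-1/\lambda}$ and integrate to obtain
\[
\limsup_{t\to\infty}\frac{2K(t)}t\le\frac{\delta^2}{1-1/\lambda}.
\]
If $Z\in M$ and $x=Z+\xi/\sqrt t$, then $t\,d(x)^2\le|\xi|^2$. So for $\vartheta\in(0,1)$, the choice $g=\vartheta t\,d^2/2$ gives
\[
\vartheta t\,\EE\,d(X_t)^2\le2K(t)-D\log(1-\vartheta).
\]
Divide by $t$, let $t\to\infty$, and then let $\vartheta\to1$.

For $\lambda<1$, take the point mass at $0$, the model $\hat m_t(x)=x$, and $X_{t_0}\sim p_{t_0}$. The exponential moment equals $(1-\lambda)^{-D/2}$, so one can take $\delta_t^2=O(1/t)$. The drift vanishes, and $X_t$ converges to a nondegenerate Gaussian.
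\end{proof}

\section{General step sizes}
\label{app:schedules}

\begin{proof}[Proof of Theorem~\ref{thm:schedules}]
Fix $n\ge1$ and drop this index, writing $\delta'=\delta_{t_n}$. Since $a\le1$, the definition of $\gamma$ and the arithmetic--geometric mean inequality give $ah\le ch\le\gamma\le h$. In particular $Ds^2\le\gamma\tau^2$. Put $P^2=\EE(|w|^2+k)=u^2-\EE v$. We prove two estimates, one that dissipates $P^2$ and one that dissipates $\EE v$.

\emph{Dissipation by the drift.} By convexity and \eqref{eq:E},
\[
|(1-\gamma)w+\gamma e|^2\le(1-\gamma)|w|^2+\gamma\Big(\kappa|w|^2+\frac{\delta'^2}{1-\kappa}\Big).
\]
Since $t_n/t_{n+1}=1-h\le1-\gamma$, inequality \eqref{eq:step} gives
\begin{equation}\label{eq:first}
u_{n+1}^2-u^2\le\gamma\Big[-(1-\kappa)P^2+\frac{\delta'^2}{1-\kappa}+\tau^2\Big].
\end{equation}

\emph{Dissipation by the noise.} By Lemma~\ref{lem:soft}(c), $\Phi(x)=|x|^2-\rho_{t_n}(x)^2$ is convex, with gradient $2m_{t_n}$ and Laplacian $2t_nv_{t_n}$. Write $X_n=Z+\bar s\,\xi_{n-1}$ with $\bar s=s_{n-1}$, and set $\Psi(r)=\EE\,\Phi(Z+r\xi_{n-1})$. The function $\Psi$ is convex, and Gaussian integration by parts gives $\Psi'(\bar s)=2\bar s\,t_n\EE v$. The assumptions on the schedule give $s\le2\bar s$ and $t_ns^2=ah(1-h)\ge a\gamma/2$. Therefore
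\[
\Psi\big(\sqrt{\bar s^2+s^2}\big)-\Psi(\bar s)\ge\frac{2\bar s\,s^2\,t_n\EE v}{\sqrt{\bar s^2+s^2}+\bar s}\ge\frac{t_ns^2}2\EE v\ge\frac{a\gamma}4\EE v .
\]
The point $X_n+s\xi_n$ has the law of $Z+\sqrt{\bar s^2+s^2}\,\xi_{n-1}$. Hence
\[
B:=\EE\,\rho_{t_n}(X_n+s\xi_n)^2\le u^2+\gamma\tau^2-\frac{a\gamma}4(u^2-P^2).
\]
The soft distance is $1$-Lipschitz and nonincreasing in time, and $|\hat m-X_n|\le2|w|+\delta'$. So $u_{n+1}\le\sqrt B+\gamma Q$ with $Q=2P+\delta'$. Square this inequality and use
\[
\sqrt B\le u+\tau,\qquad2uQ\le\frac a8u^2+\frac8aQ^2,\qquad2\tau Q\le\tau^2+Q^2,\qquad Q^2\le5(P^2+\delta'^2).
\]
The result is
\begin{equation}\label{eq:second}
u_{n+1}^2-u^2\le\gamma\Big[-\frac a8u^2+\frac{51}a(P^2+\delta'^2)+2\tau^2\Big].
\end{equation}

\emph{Combination.} Add $\vartheta=a(1-\kappa)/51$ times \eqref{eq:second} to \eqref{eq:first}. The terms in $P^2$ cancel, leaving
\[
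(1+\vartheta)(u_{n+1}^2-u_n^2)\le\gamma_n\Big[-\frac{a^2(1-\kappa)}{408}u_n^2+\frac{2\delta_{t_n}^2}{1-\kappa}+2\tau_n^2\Big].
\]
Since $\sigma_n\to0$ and $h_n\le1/2$, we have $\sum_nh_n=\infty$, and so $\sum_n\gamma_n=\infty$. Also $\tau_n\to0$. It follows that $\limsup_nu_n^2\le816\,\delta^2/(a^2(1-\kappa)^2)$, and $816<29^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aithal} S.~K. Aithal, P.~Maini, Z.~C. Lipton and J.~Z. Kolter. Understanding hallucinations in diffusion models through mode interpolation. \emph{NeurIPS}, 2024.

\bibitem{ainr} A.~Alieva, G.~Iyer, A.~Novikov and L.~Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.

\bibitem{ashiq} M.~H. Ashiq, S.~Arora, A.~N. Harish, I.~Kharbanda, H.~Y. Tseng and G.~G. Chrysos. Why DDIM hallucinates more than DDPM: a theoretical analysis of reverse dynamics. arXiv:2605.06831, 2026.

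\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{cao} R.~Cao, Y.~Wu and N.~Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.

\bibitem{cdc} N.~Chandramoorthy and A.~de Clercq. When and how can inexact generative models still sample from the data manifold? arXiv:2508.07581, 2025.

\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.

\bibitem{follmer} Y.~Chen, M.~Goldstein, M.~Hua, M.~S. Albergo, N.~M. Boffi and E.~Vanden-Eijnden. Probabilistic forecasting with stochastic interpolants and F\"ollmer processes. \emph{ICML}, 2024.

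\bibitem{debortoli} V.~De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem{ks} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

\bibitem{li} X.~Li, Z.~Shen, Y.-P. Hsieh and N.~He. When scores learn geometry: rate separations under the manifold hypothesis. \emph{ICLR}, 2026. arXiv:2509.24912.

\bibitem{liao} Z.~Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374, 2026.

\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

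\bibitem{liu} K.~Liu and E.~Zuazua. A PDE perspective on generative diffusion models. arXiv preprint, 2025 (version 3).

\bibitem{permenter} F.~Permenter and C.~Yuan. Interpreting and improving diffusion models from an optimization perspective. \emph{ICML}, 2024. arXiv:2306.04848.

\bibitem{pidstrigach} J.~Pidstrigach. Score-based generative models detect manifolds. \emph{NeurIPS}, 2022.

\bibitem{song-ddim} J.~Song, C.~Meng and S.~Ermon. Denoising diffusion implicit models. \emph{ICLR}, 2021.

\bibitem{song-sde} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{wan} Z.~Wan, Q.~Wang, G.~Mishne and Y.~Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730, 2024.

\bibitem{yang} K.~Y. Yang and A.~Wibisono. Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512, 2022.

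\end{thebibliography}

\end{document}
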